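\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fc}{\mathcal{F}}
\newcommand{\gc}{\mathcal{G}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\mc}{\mathcal{M}}
\newcommand{\nc}{\mathcal{N}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{\textbf{Simultaneous estimation of Lipschitz integral functionals of a density and the Morse--Sard threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a density on $\R^d$ such that $\|f\|_\infty$, $\int f^\beta$ (for some $0<\beta<1/2$) and the $L_1$-Nikol'skii seminorm of order $s$ are at most a given, sufficiently large constant. We determine the minimax rate for estimating $\int\phi(f)$ uniformly over all $1$-Lipschitz functions $\phi$ with $\phi(0)=0$. This is the same as estimating the decreasing rearrangement of $f$ in $L_1$. The rate is $(n\log n)^{-s/(2s+d)}$ if $s<d$, it is $(n\log\log n)^{-1/3}$ if $s=d\ge2$, and it is $n^{-s/(2s+d)}$ otherwise. One estimator attains these rates for all $s$ below any fixed bound. Each functional taken separately can be estimated at the rate $(n\log n)^{-s/(2s+d)}$, but a single density estimator delivers this rate uniformly in $\phi$ only if $s<d$. The iterated logarithm comes from a quantitative theorem of Morse--Sard type.
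\end{abstract}

\noindent\textbf{Keywords:} integral functional, kernel density estimator, decreasing rearrangement, minimax rate, data-driven bandwidth, metric entropy, Morse--Sard theorem.\smallskip\\
\noindent\textbf{AMS 2020 Subject Classifications:} 62G07, 62G20, 62C20, 41A46, 58K05.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random vectors in $\R^d$ with a common bounded density $f$. Write $\Phi$ for the class of all $1$-Lipschitz functions $\phi:\R\to\R$ with $\phi(0)=0$, and for integrable $g$ set
$$I_\phi(g)=\int_{\R^d}\phi(g(t))\,dt,\qquad \phi\in\Phi .$$
The customary estimator of $I_\phi(f)$ is $I_\phi(f_{n,h})$, where
$$f_{n,h}(t)=\frac1n\sum_{i=1}^nK_h(X_i-t),\qquad K_h(x)=h^{-1}K(x/h^{1/d}),$$
is the density estimator with kernel $K$ and bandwidth $0<h<1$.

Gin\'e, Koltchinskii and Zinn \cite{GKZ} found the order of $f_{n,h}-\E f_{n,h}$ in weighted sup-norms. Dony and Einmahl \cite{DE}, using the method of \cite{EM}, made these bounds uniform in $h$, so that the bandwidth may be chosen from the data. Integral functionals are the application which they put forward. If $\int f^\beta<\infty$ for some $0<\beta<1/2$ and their hypotheses hold for the weight $f^{-\beta}$, then
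$$I_\phi(f_{n,h})-I_\phi(\E f_{n,h})=O\Big(\sqrt{|\log h|/(nh)}\Big).$$
With a bias of order $h^{s/d}$ one arrives at the rate $(\log n/n)^{s/(2s+d)}$. This argument treats all $\phi\in\Phi$ at once. What it controls is the distance
$$D(f,g)=\sup_{\phi\in\Phi}|I_\phi(f)-I_\phi(g)|\le\|f-g\|_1 ,$$
and our purpose is to find the best possible rate for this distance.

Let $\lambda$ be Lebesgue measure and $m_f(u)=\lambda\{f>u\}$. Since $I_\phi(f)=\int_0^\infty\phi'(u)m_f(u)\,du$, we have for densities $f$ and $g$
\begin{equation}\label{dual}
D(f,g)=\int_0^\infty|m_f(u)-m_g(u)|\,du=\|f^*-g^*\|_1,
\end{equation}
where $f^*$ is the decreasing rearrangement of $f$. So we are also asking how well one can estimate the volumes of the level sets of $f$, or $f$ itself up to rearrangement. Limit distributions of rearranged density estimators are studied in \cite{AF,DKV}.

For one nonsmooth functional at a time, it is known that the rate $n^{-s/(2s+d)}$ of function estimation can be beaten by a power of $\log n$. This was discovered by Lepski, Nemirovski and Spokoiny \cite{LNS} for the $L_1$-norm in Gaussian white noise; see \cite{CL,HJM} for sharp results in Gaussian models and \cite{HJWW} for the entropy of a density. Butucea, Mougeot and Tribouley \cite{BMT} obtained the rate $(n\log n)^{-s/(2s+d)}$ for the excess mass $\int(f-u)_+$, uniformly in $u$ and for every $s>0$, when $f$ is bounded away from zero on a compact support. The class $\Phi$ is much larger than this one-parameter family, and we shall see that it behaves differently.

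The simultaneous problem has been studied for distributions on $k$ points, following Valiant and Valiant \cite{VV}. Han, Jiao and Weissman \cite{HJW} showed that, for $k=O(n\log n)$, its rate is $\sqrt{k/(n\log n)}$ if $k$ exceeds $n^{1/3}$ by a power of $n$, and $\sqrt{k/n}$ if $k$ falls short of $n^{1/3}$ by a power of $n$. Han \cite{Han} proved that the latter rate persists for plug-in estimators when the supremum over $\phi$ is taken outside the expectation. He needed an additional assumption on the estimator, which he conjectured to be superfluous. For densities we obtain the exact order at every smoothness. This includes the critical one, where the answer depends on the geometry of smooth functions.

\paragraph{Assumptions on the density.} Fix an integer $r>d$ and constants $0<\beta<1/2$ and $L\ge2^r$. Let $|\cdot|$ be the maximum norm on $\R^d$ and $\Delta_yg(t)=g(t+y)-g(t)$. For $0\le s<r$, let $\fc_s$ be the class of densities on $\R^d$ such that
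$$\|f\|_\infty\le L,\leqno(D.i)$$
$$\int_{\R^d}f^\beta(t)\,dt\le L,\leqno(D.ii)$$
$$\|\Delta_y^rf\|_1\le L|y|^s,\quad y\in\R^d.\leqno(D.iii)$$
Condition $(D.ii)$ is the integrability condition mentioned above, and $(D.iii)$ defines a ball in the Nikol'skii space $B^s_{1,\infty}$. We assume neither compact support nor a positive lower bound for $f$. As $L\ge 2^r$, condition $(D.iii)$ is void for $s=0$, and the classes $\fc_s$ decrease with $s$. We take $L$ so large that they are all nonempty.

\paragraph{Estimators and rates.} Estimators may use auxiliary random variables independent of the sample. Set
$$\ep_n(s)=\big(n\,\ell_n(s)\big)^{-s/(2s+d)},\qquad
\ell_n(s)=\begin{cases}\log n&\text{if }s<d,\\ \log\log n&\text{if }s=d\ge2,\\ 1&\text{if }s>d\text{ or }s=d=1.\end{cases}$$

\begin{theo}\label{th1}
There are estimators $\hat f_n$, which are probability densities and whose construction involves only $d,r,\beta$ and $L$, such that for each $0<s<r$, some $C<\infty$ and all large $n$,
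\begin{equation}\label{up}
\sup_{f\in\fc_s}\PP_f\Big\{\sup_{\phi\in\Phi}|I_\phi(\hat f_n)-I_\phi(f)|>C\ep_n(s)\Big\}\le n^{-2}.
\end{equation}
Moreover, with the infimum taken over all real-valued estimators,
\begin{equation}\label{up1}
\sup_{\phi\in\Phi}\,\inf_{\hat I_n}\,\sup_{f\in\fc_s}\E_f|\hat I_n-I_\phi(f)|\le C(n\log n)^{-s/(2s+d)}.
\end{equation}
\end{theo}

By (\ref{up}), $D(\hat f_n,f)=O(\ep_n(s))$ with probability one for each $f\in\fc_s$. Since $D\le2$ on densities, the same order holds in expectation, uniformly over $\fc_s$. The next result shows that these rates are exact.

\begin{theo}\label{th2}
Let $0<s<r$. There are $L_0<\infty$ and $c>0$ such that for $L\ge L_0$ and all large $n$,
\begin{equation}\label{low}
\inf_{\tilde f_n}\,\sup_{\phi\in\Phi}\,\sup_{f\in\fc_s}\E_f|I_\phi(\tilde f_n)-I_\phi(f)|\ge c\,\ep_n(s),
\end{equation}
where the infimum is taken over all estimators with values in $L_1(\R^d)$, and
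\begin{equation}\label{low1}
\sup_{\phi\in\Phi}\,\inf_{\hat I_n}\,\sup_{f\in\fc_s}\E_f|\hat I_n-I_\phi(f)|\ge c\,(n\log n)^{-s/(2s+d)}.
\end{equation}
For each $1\le p<\infty$ both bounds remain true, with $L_0$ and $c$ depending on $p$, if $f$ is also required to vanish outside $[-1,2]^d$ and to satisfy $\|\Delta_y^rf\|_p\le L|y|^s$ for all $y$.
\end{theo}

\paragraph{Remark.} Let $L\ge L_0$. The two theorems and (\ref{dual}) give
$$\inf_{\tilde f_n}\sup_{f\in\fc_s}\E_f\|\tilde f_n^*-f^*\|_1\asymp\ep_n(s),$$
where $\tilde f_n$ ranges over density-valued estimators. They also show that a density estimator can be plugged in, in the spirit of Bickel and Ritov \cite{BR}, without losing the worst-case rate (\ref{up1}) if and only if $s<d$. If $s>d$ or $s=d=1$, an ordinary kernel estimator of sufficiently high order already has the optimal rate in the distance $D$; see (\ref{kde}). The proof of (\ref{low}) also removes the additional assumption from Han's theorem, as we explain at the end of Section 3. We claim no lower bound for $p=\infty$. Our estimator involves a search over a large finite set, and we do not address its computation.
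\medskip

The role of $s=d$ can be seen as follows. Divide a cube into $\rho^{-d}$ cells of side $\rho$, where $\rho^s$ is the accuracy sought. At this accuracy $f$ has only $\rho^{-s}$ distinguishable levels. If $m$ cells share a level, they can be pooled to remove part of the noise, and in effect $n$ is replaced by $n\log(2m)$. For $s<d$ polynomially many cells must share a level, whereas for $s>d$ each cell can have its own. For $s=d$ there are just enough levels. But if $f$ were nearly flat on most cells and used most levels, its nearly critical values would fill a set of substantial length. For $d\ge2$ a statement of Morse--Sard type forbids this, by a margin which turns out to be a power of $\log n$.

We express this fact through metric entropy. Let $H(\ep,\fc)$ be the logarithm of the least number of closed $D$-balls of radius $\ep$ with centers in $\fc$ which cover $\fc$.

\begin{theo}\label{th3}
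There are $C<\infty$ and $0<\gamma\le1$, depending only on $d,r,\beta,L$, such that for $0<\ep\le1$ we have $H(\ep,\fc_0)\le C/\ep$ and, if $d\ge2$,
\begin{equation}\label{ent}
H(\ep,\fc_d)\le \frac{C}{\ep\,(\log(2/\ep))^{\gamma}} .
\end{equation}
\end{theo}

The first bound is a simple consequence of the classical one for monotone functions, and the point is the logarithm in (\ref{ent}). For the Morse--Sard theorem at critical smoothness see Bates \cite{Bates} and Bourgain, Korobkov and Kristensen \cite{BKK}, and for nearly critical values see Yomdin \cite{Yom}. We may discard a set of small volume, as in the weak Sard property of \cite{ABC}, and this allows a short martingale proof.

Theorem \ref{th1} is proved in Section 2, with Theorem \ref{th3} taken for granted. The proofs of Theorems \ref{th2} and \ref{th3} follow in Sections 3 and 4. Throughout, $C$ and $c$ are positive constants which may change from line to line.

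\section{Proof of Theorem 1.1}

\emph{In this section constants depend only on $d,r,\beta,L$, except in the final evaluation of the rates, and $n$ is large.}\medskip

We first construct, for each $\phi$, an estimator of $I_\phi(f)$ whose deviations have exponentially small probability. As in \cite{LNS}, we smooth $\phi$ and estimate the smoothed functional without bias. We then combine these estimators by the minimum distance method of Yatracos \cite{Yat}. In the discrete problem, concentration is played against a counting bound in a similar way in \cite{ADOS,HS}.

Write $\|g\|_Q=\sup_Q|g|$. Two standard facts on polynomials will be used here and in Section 4. Partition $\R^d$ into a grid of cubes of side $\rho$, and let $\Pi_\rho f$ be, on each cube, a best $L_1$-approximation of $f$ by polynomials of degree less than $r$. By the multivariate Whitney inequality \cite{Bru,DS}, $\|f-\Pi_\rho f\|_1\le C\sup_{|y|\le\rho}\|\Delta^r_yf\|_1$, so that
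\begin{equation}\label{whit}
\|f-\Pi_\rho f\|_1\le C\rho^s,\qquad f\in\fc_s .
\end{equation}
By the Remez inequality of Brudnyi and Ganzburg \cite{BG}, for every cube $Q$ and every nonzero polynomial $P$ of degree at most $r$,
\begin{equation}\label{remez}
\lambda\{t\in Q:|P(t)|\le u\|P\|_Q\}\le Cu^{1/r}\lambda(Q),\qquad u>0 .
\end{equation}

Let $K_0$ be the uniform density on $[-1/(2r),1/(2r)]^d$ and take
$$K(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj j^{-d}K_0(x/j),\qquad\kappa=\|K\|_\infty .$$
For $f_h=\E f_{n,h}$ we have $f-f_h=(-1)^r\int K_0(x)\Delta^r_{h^{1/d}x}f\,dx$, whence
\begin{equation}\label{bias}
\|f-f_h\|_1\le Lh^{s/d},\qquad f\in\fc_s.
\end{equation}
In the rest of this section $Q$ runs over a grid of cubes of volume $h$. Let $Q^*$ be the union of $Q$ and its neighbors, and let $p_Q=\int_{Q^*}f$. Then $\sum_Qp_Q=3^d$, and $|K_h(x-t)|\le\kappa h^{-1}1_{Q^*}(x)$ for $t\in Q$.

\begin{lem}\label{lemsum}
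For $f\in\fc_s$ and $a,b\ge0$,
$$\sum_Q\min\big(p_Q,\,a\sqrt{p_Q}+b\big)\le C\big(h^{s/d}+ah^{-1/2}+(b/h)^{1-\beta}\big).$$
\end{lem}
\begin{proof}
The function $\Psi(u)=\min(u,a\sqrt u+b)$ is nondecreasing, concave, subadditive and $1$-Lipschitz on $[0,\infty)$. Hence the sum is at most $3^d\sum_Q\Psi(\int_Qf)$. Let $P=\Pi_{h^{1/d}}f$. By (\ref{remez}), $|P|\ge c\|P\|_Q$ on half of $Q$, so that
$$\Psi\Big(\int_Q|P|\Big)\le\Psi(h\|P\|_Q)\le Ch^{-1}\int_Q\Psi(h|P|).$$
Using the Lipschitz property on both sides, we get
$$\Psi\Big(\int_Qf\Big)\le C\int_Q|f-P|+Ch^{-1}\int_Q\Psi(hf).$$
Now sum over $Q$, and use (\ref{whit}), the bound $h^{-1}\Psi(hf)\le a\sqrt{f/h}+(b/h)^{1-\beta}f^\beta$, and $\int\sqrt f\le L^{3/2-\beta}$.
\end{proof}

For $t\in Q$ we have $\E|f_{n,h}(t)-f_h(t)|\le Ch^{-1}\min(p_Q,\sqrt{p_Q/n})$. Lemma \ref{lemsum}, (\ref{bias}) and the bounded differences inequality therefore give, for $f\in\fc_s$ and with probability at least $1-n^{-3}$,
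\begin{equation}\label{kde}
D(f_{n,h},f)\le\|f_{n,h}-f\|_1\le C\big(h^{s/d}+(nh)^{-1/2}+\sqrt{(\log n)/n}\big).
\end{equation}
We shall replace $(nh)^{-1/2}$ by $(nhk)^{-1/2}$, where $1\le k\le\log n$ is a real parameter.

Let $\nu=n/4$, and let $N_1,N_2$ be Poisson variables with mean $\nu$, independent of each other and of the $X_i$. The first $N_1$ observations and the following $N_2$ observations form independent Poisson processes $\xi$ and $\xi'$ with intensity $\nu f$. They are available unless $N_1+N_2>n$. This event has probability at most $e^{-cn}$, and on it our estimators may be defined arbitrarily. For a finite configuration $\zeta$, write $\zeta(A)$ for the number of its points in $A$. Put
$$b_Q=330\big(\xi'(Q^*)+\log n\big),\qquad \gc=\{\zeta:\zeta(Q^*)\le b_Q\text{ for all }Q\}.$$
A Poisson variable $N$ with mean $\mu$ satisfies $\PP\{N\ge x\}\le(e\mu/x)^x$ for $x\ge\mu$. Hence $\PP\{N\ge8\mu+10\log n\}\le\mu n^{-10}$, and these bounds can be summed over all $Q$. Also $\PP\{N\le\mu/2\}\le n^{-5}$ if $\mu\ge40\log n$, and at most $3^dn$ cubes have $\nu p_Q\ge40\log n$. So with probability at least $1-Cn^{-4}$,
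\begin{equation}\label{pilot}
8\nu p_Q+10\log n\le b_Q\le C(np_Q+\log n)\qquad\text{for all }Q,
\end{equation}
and on this event $\PP\{\xi\notin\gc\mid\xi'\}\le Cn^{-9}$.

Fix a real Schwartz function $V$ with $\int V=1$ whose Fourier transform $\hat V(u)=\int e^{iuv}V(v)\,dv$ vanishes outside $[-1,1]$. For $t\in Q$ define
$$\tau(t)=\frac{\kappa}{\nu h}\sqrt{\frac{b_Q}k},\qquad z_t(x)=\frac{K_h(x-t)}{\nu\tau(t)},\qquad
V_{t,\zeta}=\prod_{x\in\zeta}\Big(1-z_t(x)\frac{d}{dv}\Big)V,$$
and note that
\begin{equation}\label{zb}
z_t(x)^2\le (k/b_Q)1_{Q^*}(x)\le1 .
\end{equation}
Our estimator of $I_\phi(f)$ is $T_\phi(\xi)$, where
$$T_\phi(\zeta)=\int_{\R^d}\int_\R\phi(\tau(t)v)\big(V_{t,\zeta}(v)-V(v)\big)\,dv\,dt .$$

\begin{lem}\label{lemadd}
Let $S_t(\zeta)=\sum_{x\in\zeta}z_t(x)^2$, and let $\zeta+x$ be $\zeta$ with the point $x$ added. For all $\phi\in\Phi$,
$$|T_\phi(\zeta+x)-T_\phi(\zeta)|\le\frac Cn\int_{\R^d}|K_h(x-t)|\,e^{S_t(\zeta)}\,dt .$$
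\end{lem}
\begin{proof}
We have $V_{t,\zeta+x}-V_{t,\zeta}=-z_t(x)V_{t,\zeta}'$. After an integration by parts in $v$, the left side is seen to be at most $\nu^{-1}\int|K_h(x-t)|\,\|V_{t,\zeta}\|_1\,dt$. A translate of $V_{t,\zeta}$ has Fourier transform $\hat VG$, where
$$G(u)=\prod_{y\in\zeta}(1+iuz_t(y))e^{-iuz_t(y)},\qquad\frac{G'(u)}{G(u)}=\sum_{y\in\zeta}\frac{uz_t(y)^2}{1+iuz_t(y)} .$$
With $S=S_t(\zeta)$ we get $|G|\le e^{S/2}$ and $|G'|\le Se^{S/2}$ on $[-1,1]$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
$\|V_{t,\zeta}\|_1\le C(\|\hat VG\|_2+\|(\hat VG)'\|_2)\le Ce^S$.
\end{proof}

\begin{lem}\label{lemmain}
Let $f\in\fc_s$, $\log n\le H\le n$, and let $\Phi_0\subset\Phi$ have at most $e^{2H}$ elements. With probability at least $1-Cn^{-3}$,
\begin{equation}\label{main}
\max_{\phi\in\Phi_0}|T_\phi(\xi)-I_\phi(f)|\le C\bigg(h^{s/d}+\frac1{\sqrt{nhk}}+\Big(\frac{\sqrt{\log n}}{nh}\Big)^{1-\beta}+e^k\sqrt{\frac Hn}\bigg).
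\end{equation}
\end{lem}
\begin{proof}
We condition on a value of $\xi'$ for which (\ref{pilot}) holds, and start with the expectation. Since $\xi$ is a Poisson process,
$$\E\prod_{x\in\xi}(1+iuz_t(x))=\exp\big(iuf_h(t)/\tau(t)\big).$$
Fourier inversion gives $\E V_{t,\xi}(v)=V(v-f_h(t)/\tau(t))$, and so
$$\E T_\phi(\xi)=\int_{\R^d}\int_\R\big[\phi(f_h(t)+\tau(t)v)-\phi(\tau(t)v)\big]V(v)\,dv\,dt .$$
To justify Fubini's theorem, note that $\int|vV^{(j)}(v)|\,dv\le C(1+j)^3$ because $\hat V$ is supported in $[-1,1]$. Thus for $t\in Q$ and $N=\xi(Q^*)$ we have $\int|v|\,|V_{t,\xi}-V|\,dv\le C3^N1\{N\ge1\}$. For fixed $n$ the expectation of this bound is $O(p_Q)$, and $\tau$ is bounded.

As $|\phi(a+b)-\phi(a)-\phi(b)|\le2\min(|a|,|b|)$, it follows from (\ref{pilot}) that
$$|\E T_\phi(\xi)-I_\phi(f_h)|\le C\int\min(|f_h|,\tau)\le C\sum_Q\min\Big(p_Q,\sqrt{\frac{p_Q}{nk}}+\frac{\sqrt{\log n}}n\Big).$$
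By Lemma \ref{lemsum} and (\ref{bias}), $|\E T_\phi(\xi)-I_\phi(f)|$ is bounded by the first three terms in (\ref{main}).

Next, (\ref{zb}), (\ref{pilot}) and the inequality $e^{2x}-1\le7x$ on $[0,1]$ give, for $t\in Q$,
$$\E e^{2S_t(\xi)}=\exp\Big(\nu\int(e^{2z_t^2}-1)f\Big)\le\exp(7\nu p_Qk/b_Q)\le e^k .$$
The Poincar\'e inequality for Poisson processes \cite[Chapter 18]{LP} and Lemma \ref{lemadd} now yield
\begin{equation}\label{var}
\operatorname{Var}T_\phi(\xi)\le\nu\int\E\big(T_\phi(\xi+x)-T_\phi(\xi)\big)^2f(x)\,dx\le Ce^k/n .
\end{equation}

To obtain an exponential bound we modify $T_\phi$ outside $\gc$. If $\zeta\in\gc$, then $S_t(\zeta)\le k$ for all $t$, so adding a point to $\zeta$ changes $T_\phi$ by at most $A:=Ce^k/n$. Put
$$\tilde T_\phi(\zeta)=\min\big\{T_\phi(\zeta_0)+A\,\#(\zeta\setminus\zeta_0):\zeta_0\subset\zeta,\ \zeta_0\in\gc\big\}.$$
Since $\gc$ is closed under removal of points, $\tilde T_\phi=T_\phi$ on $\gc$, and $|\tilde T_\phi(\zeta+x)-\tilde T_\phi(\zeta)|\le A$ for all $\zeta$ and $x$. Therefore $e_\phi(N)=\E[\tilde T_\phi(\xi)\mid N_1=N]$ is $A$-Lipschitz in $N$, and by the bounded differences inequality
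$$\PP\big\{|\tilde T_\phi(\xi)-e_\phi(N)|>Ax\mid N_1=N\big\}\le2e^{-x^2/(2N)} .$$
As $H\le n$, we have $|N_1-\nu|\le C\sqrt{nH}$ with probability at least $1-2e^{-5H}$. Consequently
\begin{equation}\label{conc}
\PP\Big\{|\tilde T_\phi(\xi)-e_\phi(\lfloor\nu\rfloor)|>Ce^k\sqrt{H/n}\Big\}\le4e^{-5H}.
\end{equation}
By (\ref{var}), $T_\phi(\xi)$ is within $Ce^k/\sqrt n$ of its mean with probability at least $1/2$. This event meets the intersection of $\{\xi\in\gc\}$ with the complement of the event in (\ref{conc}). Hence $|\E T_\phi(\xi)-e_\phi(\lfloor\nu\rfloor)|\le Ce^k\sqrt{H/n}$. Finally, sum (\ref{conc}) over $\Phi_0$ and add the probability of $\{\xi\notin\gc\}$. The latter is counted only once, since $\gc$ does not depend on $\phi$.
\end{proof}

Take $\Phi_0=\{\phi\}$, $H=\log n$, $k=d\log n/(6s+3d)$ and $h=(nk)^{-d/(2s+d)}$. Since $\beta<1/2$, the right side of (\ref{main}) is $O((n\log n)^{-s/(2s+d)})$. Truncating $T_\phi(\xi)$ to $[-1,1]$, we obtain (\ref{up1}).

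We turn to (\ref{up}). Let $\sigma$ run over the multiples of $1/\lceil\log n\rceil$ in $(0,r)$, a grid which contains $d$. Set
$$k=\begin{cases}1\vee\dfrac{(d-\sigma)\log n}{7d}&\text{if }\sigma<d,\\[2mm] 1\vee\dfrac\gamma4\log\log n&\text{if }\sigma=d\ge2,\\[2mm] 1&\text{otherwise,}\end{cases}$$
and put $h=(nk)^{-d/(2\sigma+d)}$ and $\ep=h^{\sigma/d}=(nhk)^{-1/2}$. In the third case let $\hat g_\sigma=f_{n,h}$. In the first two cases let $\nc$ be a minimal $\ep$-net of $\fc_0$ and of $\fc_d$, respectively, and put $H=\log n+\log\#\nc$. Theorem \ref{th3} shows that $H\le n$. By (\ref{dual}) we can choose, for each pair $g,g'\in\nc$, a function $\phi\in\Phi$ with $I_\phi(g)-I_\phi(g')=D(g,g')$. Let $\Phi_0$ be the set of these functions, and let $\hat g_\sigma$ minimize
$$\max_{\phi\in\Phi_0}|T_\phi(\xi)-I_\phi(g)|,\qquad g\in\nc .$$
If $f\in\fc_\sigma$, a comparison with a point of $\nc$ within distance $\ep$ of $f$ gives
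$$D(\hat g_\sigma,f)\le3\ep+2\max_{\phi\in\Phi_0}|T_\phi(\xi)-I_\phi(f)| .$$
In all three cases we therefore have
\begin{equation}\label{each}
\sup_{f\in\fc_\sigma}\PP_f\{D(\hat g_\sigma,f)>R_n(\sigma)\}\le Cn^{-3},
\end{equation}
where $R_n(\sigma)$ is a fixed multiple of the right side of (\ref{main}) or (\ref{kde}), with $\sigma$ in place of $s$.

We select $\sigma$, and with it the bandwidth, by a version of Lepski's method \cite{Lep}. Fix a sequence of densities which is $L_1$-dense in the set of all densities. Let $\hat\sigma$ be the largest grid point for which some member $g$ of the sequence satisfies
$$D(\hat g_\sigma,g)\le2R_n(\sigma)\qquad\text{for all grid points }\sigma\le\hat\sigma,$$
and let $\hat f_n$ be the first such $g$. If there is no such grid point, let $\hat f_n$ be any fixed density.

Suppose that $f\in\fc_s$, and let $s_n$ be the largest grid point not exceeding $s$. The classes are nested, so by (\ref{each}), with probability at least $1-n^{-2}$ we have $D(\hat g_\sigma,f)\le R_n(\sigma)$ for all $\sigma\le s_n$. On this event $\hat\sigma\ge s_n$ and $D(\hat f_n,f)\le3R_n(s_n)$.

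It remains to evaluate $R_n(s_n)$. Since $s-s_n\le1/\log n$, we have $k\asymp\ell_n(s)$ and $\ep\asymp\ep_n(s)$. If $s>d$ or $s=d=1$, then (\ref{kde}) is of this order. In the other cases the first two terms in (\ref{main}) equal $\ep$. The third is $(k\ep^2\sqrt{\log n})^{1-\beta}=o(\ep)$, because $\beta<1/2$. For the fourth we use Theorem \ref{th3}. If $s<d$, then
$$\ep^{-1}e^k\sqrt{H/n}\le Ce^k(n\ep^3)^{-1/2}\le Cn^{(d-s)/(7d)-(d-s)/(6d)}\sqrt{\log n}\longrightarrow0 .$$
If $s=d\ge2$, then $s_n=d$ and $n\ep^3=1/k$, so that
$$\ep^{-1}e^k\sqrt{H/n}\le C(\log n)^{\gamma/4-\gamma/2}\sqrt k\longrightarrow0 .$$
This proves Theorem \ref{th1}.\qed

\section{Proof of Theorem 1.2}

\emph{In this section $\delta=10^{-3}$, $1\le p<\infty$ is fixed, $q=\lceil p\rceil+1$, and constants may depend on $d,r,s,p$.}\medskip

As in \cite{LNS,CL}, we use two priors which are hard to distinguish, and as in \cite{Han} we let the functional depend on the hypothesis. A bound in total variation would not be enough for our argument, because an estimator could place all its values at the few levels where the data happen to be informative. We therefore construct priors whose likelihoods are close for every sample of moderate size.

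For an integer $M\ge2$ put
$$M'=4qM,\qquad\tau=\frac1{8M'},\qquad w(\alpha)=\bigg|\sum_{j=0}^{M-1}e^{j(i\alpha-1/M)}\bigg|^{2q}.$$
Let $\alpha_l=\pi l/M'$ for $-M'<l\le M'$. For $\omega\in\{0,1\}$ let $\mu_\omega$ be the probability measure on $\{\alpha_l:l\equiv\omega\bmod2\}$ with weights proportional to $w(\alpha_l)$.

\begin{lem}\label{lemprior}
We have $\mu_\omega\{\alpha_l\}\le C(1+|l|)^{-2q}$. If $N\ge M$ and $a_1,\ldots,a_N\in[-1/2,1/2]$, then the numbers $\Lambda_\omega=\int\prod_{j=1}^N(1+a_j\sin\alpha)\,d\mu_\omega(\alpha)$ satisfy
$$|\Lambda_0-\Lambda_1|\le Ce^{-cM^2/N}(\Lambda_0+\Lambda_1).$$
\end{lem}
\begin{proof}
Let $P(z)=\sum_{j<M}(e^{-1/M}z)^j=(1-e^{-1}z^M)/(1-e^{-1/M}z)$, and let $|\alpha|\le\pi$. We have $|1-e^{i\alpha-1/M}|\le M^{-1}+|\alpha|$, and the ray with argument $\alpha$ is at distance at least $|\alpha|/\pi$ from $1$. The two expressions for $P$ thus give, for real $v$,
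$$|P(e^{i\alpha})|\ge\frac{cM}{1+M|\alpha|},\qquad|P(e^{i\alpha+v})|\le\frac{CMe^{M|v|}}{1+M|\alpha|} .$$
The first assertion follows. We also see that the trigonometric polynomial $w(\alpha)=[P(e^{i\alpha})P(e^{-i\alpha})]^q$ satisfies $|w(\alpha+iv)|\le Ce^{2qM|v|}w(\alpha)$. For $|a|\le1/2$ and $|v|\le1$,
\begin{align*}
|1+a\sin(\alpha+iv)|^2&=(1+a\sin\alpha\cosh v)^2+a^2\cos^2\alpha\sinh^2v\\
&\le e^{2C_1v^2}(1+a\sin\alpha)^2
\end{align*}
with an absolute constant $C_1\ge1$.

Let $\hat W(j)$ be the Fourier coefficients of $W(\alpha)=w(\alpha)\prod_{j=1}^N(1+a_j\sin\alpha)$. Shift the contour of integration by $\pm iv$, where $v=M/(C_1N)\le1$. For $j\ne0$ this gives
$$|\hat W(jM')|\le C\exp\big(-|j|M'v+2qMv+C_1Nv^2\big)\hat W(0)\le Ce^{-|j|Mv}\hat W(0).$$
The support of $\mu_\omega$ consists of $M'$ equally spaced points of the circle, and $w$ has degree less than $M'$. Therefore
$$\Lambda_\omega=\frac1{\hat w(0)}\sum_{j\in\mathbb Z}(-1)^{j\omega}\hat W(jM').$$
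If $Mv$ exceeds a suitable constant, the terms with $j\ne0$ add up in absolute value to at most $Ce^{-Mv}\hat W(0)\le\hat W(0)/2$, and the second assertion follows. Otherwise it is trivial.
\end{proof}

By the first assertion there are an integer $l_0\ge1$ and a constant $C_2$, both independent of $M$, such that for $\omega=0,1$,
\begin{equation}\label{mom}
\mu_\omega\{\alpha_l:|l|>l_0\}\le\delta,\qquad\int|\tfrac18\sin\alpha|^p\,d\mu_\omega(\alpha)\le\delta(C_2\tau)^p .
\end{equation}
Suppose now that we are given a density $F$, finitely many disjoint cells $Q\subset\R^d$ of equal volume $h$, arranged in groups of $m$ cells, and functions $g_Q$, with the following properties.
\begin{itemize}
\item[(a)] The total volume of the cells lies in $[1-\delta,1]$, and $\lambda\{F>0\}\le1+\delta$.
\item[(b)] On the cells of the $j$-th group $F$ equals a constant $y_j\in[1/3,2]$, and $|y_j-y_{j'}|\ge10l_0\tau$ for $j\ne j'$.
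\item[(c)] The function $g_Q$ vanishes outside $Q$, and $|g_Q|\le1$, $\int g_Q=0$, $\lambda\{|g_Q|=1\}\ge(1-\delta)h$.
\end{itemize}
Let $\cc$ be the set of densities $f_\theta=F+\sum_Q\theta_Qg_Q$ with $|\theta_Q|\le1/8$ and $h\sum_Q|\theta_Q|^p\le(C_2\tau)^p$.

\begin{lem}\label{lemlow}
There is a constant $C_3$ with the following property. If $n\ge2$ and
\begin{equation}\label{cond}
M\ge C_3,\qquad nh\ge M\vee\log n,\qquad M^2\ge C_3\,nh\log(2m),
\end{equation}
then every estimator $\tilde f_n$ with values in $L_1(\R^d)$ satisfies
$$\sup_{\phi\in\Phi}\sup_{f\in\cc}\E_f|I_\phi(\tilde f_n)-I_\phi(f)|\ge\tau/400 .$$
If in addition there is only one group, then for some $\phi\in\Phi$ every real-valued estimator satisfies $\sup_{f\in\cc}\E_f|\hat I_n-I_\phi(f)|\ge\tau/400$.
\end{lem}
\begin{proof}
Choose independent fair bits $\omega_j$, one for each group. Given $\omega=(\omega_j)$, choose independent variables $\alpha_Q$, with law $\mu_{\omega_j}$ in the $j$-th group. Set $\theta_Q=\frac18\sin\alpha_Q$ and draw the sample from $f_\theta$. By (\ref{mom}), $\PP\{f_\theta\notin\cc\}\le\delta$.

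The number of observations in a cell is binomial with mean at most $2nh$. So with probability at least $1-h^{-1}e^{-16nh}\ge1-\delta$, no cell contains more than $16nh$ observations. Call this event $\Omega$. The likelihood is
$$\prod_{i=1}^nF(X_i)\cdot\prod_Q\prod_{X_i\in Q}\Big(1+\frac{g_Q(X_i)}{8F(X_i)}\sin\alpha_Q\Big).$$
Hence the posterior odds of $\omega_j$ are a product of $m$ ratios $\Lambda_0/\Lambda_1$. On $\Omega$ we may apply Lemma \ref{lemprior} with $N=\lfloor16nh\rfloor$, taking unused coefficients to be zero. If $C_3$ is large, it gives $|\Lambda_0-\Lambda_1|\le(\Lambda_0+\Lambda_1)/(4m)$, and the odds lie in $[1/2,2]$. Thus on $\Omega$,
\begin{equation}\label{post}
1/3\le\PP\{\omega_j=1\mid X_1,\ldots,X_n\}\le2/3\qquad\text{for all }j .
\end{equation}

For large $M$, the points $y_j+\frac18\sin\alpha_l$ with $|l|\le l_0$ are at mutual distances at least $2\tau$. Let $Z_\omega$ consist of those with $l\equiv\omega_j\bmod 2$, and define two members of $\Phi$ by
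$$\phi_*(u)=\min(\tau,|u|),\qquad\phi_\omega(u)=\min\big(\phi_*(u),\operatorname{dist}(u,Z_\omega)\big).$$
If $t\in Q$, $|g_Q(t)|=1$ and $\alpha_Q=\alpha_l$ with $|l|\le l_0$, then $f_\theta(t)\in Z_\omega$. So (a), (c) and (\ref{mom}) give $\E I_{\phi_\omega}(f_\theta)\le4\delta\tau$. Moreover $f_\theta\ge\tau$ on the cells. Hence
\begin{equation}\label{true}
\PP\{I_{\phi_\omega}(f_\theta)>\tau/20\}\le0.08,\qquad I_{\phi_*}(f_\theta)\ge(1-\delta)\tau .
\end{equation}

For each real $u$, at most one of the above points is at distance less than $\tau$ from $u$. By (\ref{post}), on $\Omega$ we have $\phi_\omega(u)=\phi_*(u)$ with posterior probability at least $1/3$. Consider the ratio
$$U=I_{\phi_\omega}(\tilde f_n)/I_{\phi_*}(\tilde f_n)\in[0,1],$$
with $0/0=1$. Conditioning on the sample and on $\tilde f_n$, we find $\E U\ge(1-\delta)/3$, and so $\PP\{U>1/9\}\ge0.22$. With probability at least $0.1$, therefore, $U>1/9$, $f_\theta\in\cc$ and $I_{\phi_\omega}(f_\theta)\le\tau/20$. On this event $|I_\phi(\tilde f_n)-I_\phi(f_\theta)|>\tau/20$ for $\phi=\phi_\omega$ or for $\phi=\phi_*$, since otherwise $U\le0.1/0.949<1/9$. Conditioning on $(\omega,\theta)$, we obtain the first assertion.

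If there is only one group, take $\phi=\phi_0$. Given $\omega=0$, we have $I_\phi(f_\theta)\le\tau/20$ with probability at least $0.92$, as in (\ref{true}). Given $\omega=1$, the part of the cells on which $f_\theta\notin Z_1$ has expected volume at most $2\delta$. As $\phi=\tau$ on $Z_1$, we then have $I_\phi(f_\theta)\ge\tau/2$ with probability at least $0.92$. By (\ref{post}), the test $1\{\hat I_n>\tau/4\}$ differs from $\omega$ with probability at least $(1-\delta)/3$. So with probability at least $0.2$ we have $f_\theta\in\cc$ and $|\hat I_n-I_\phi(f_\theta)|\ge\tau/5$.
\end{proof}

For $s\ge d$ we need a smooth function with as many plateaus at different heights as possible. The construction is of the Cantor type that goes back to Whitney \cite{Whi}; compare also \cite{ABC}. Fix a $C^\infty$ density $f_0$ which is supported in $[-1,2]^d$, equals its maximum on $[0,1]^d$, and satisfies $\lambda\{f_0>0\}\le1+\delta$. This maximum lies in $[1/(1+\delta),1]$.

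\begin{lem}\label{lemstair}
Let $d\le s<r$ and let $J\ge1$ be an integer. Put $A_J=J^{d+1}$ if $s=d\ge2$, and $A_J=1$ otherwise. There are $2^{Jd}$ disjoint congruent cubes in $[0,1]^d$, of total volume at least $1-\delta$, and a function $S:\R^d\to[0,2^{Jd}]$ which equals a different integer on each of them, such that
$$\|\Delta_y^r(f_0S)\|_\infty\le CA_J2^{Js}|y|^s,\qquad y\in\R^d .$$
\end{lem}
\begin{proof}
If $s=d=1$, take $2^J$ equal intervals separated by gaps of length $\delta2^{-J}$, and let $S$ rise linearly by one across each gap. Then $f_0S$ is Lipschitz with constant $C2^J$.

In the other cases put $\gamma_i=c/J$ if $s=d$, and $\gamma_i=c\,2^{-(J-i)(s-d)/(2s)}$ if $s>d$. Here $c$ is independent of $J$ and so small that $\sum_{i=1}^J\gamma_i\le\delta/d$. Start from $[0,1]$, and at step $i=1,\ldots,J$ remove a gap of length $\gamma_i2^{-i}$ from the middle of each of the $2^{i-1}$ intervals present. Our cubes are the $d$-fold products of the final intervals.

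The gap lengths decrease with $i$. Hence there is a smooth function $u_i:\R\to[0,1]$ which equals $0$ on the left parts and $1$ on the right parts created at step $i$, and which satisfies $|u_i^{(j)}|\le C(\gamma_i2^{-i})^{-j}$ for $j\le r$. Put
$$S(t)=\sum_{i=1}^J\sum_{l=1}^d2^{(J-i)d+l-1}u_i(t_l).$$
On each cube $S$ is an integer whose binary digits identify the cube. The $r$-th difference of $f_0(t)u_i(t_l)$ is bounded by $C\min(1,2^i|y|/\gamma_i)^r\le C(2^i|y|/\gamma_i)^s$. Therefore
$$\|\Delta_y^r(f_0S)\|_\infty\le C2^{Js}|y|^s\sum_{i=1}^J2^{-(J-i)(s-d)}\gamma_i^{-s}\le CA_J2^{Js}|y|^s,$$
as claimed.
\end{proof}

We can now prove the theorem. Let $M=\lceil B(n\ell)^{s/(2s+d)}\rceil$, where $B$ is a large constant. We use two choices of $\ell$ and $F$.

For (\ref{low1}), and for (\ref{low}) with $s<d$, take $\ell=\log n$ and $F=f_0$. There is a single plateau, $[0,1]^d$.

For (\ref{low}) with $s\ge d$, take $\ell=\ell_n(s)$. Let $J$ be the largest integer with $20l_0\tau A_J2^{Js}\le1/4$, and put
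$$F=f_0\Big(1+20l_0\tau\Big(S-\int Sf_0\Big)\Big).$$
This is a density between $\frac34f_0$ and $\frac54f_0$, and its plateaus are the cubes of Lemma \ref{lemstair}.

In both cases $\|\Delta^r_yF\|_\infty\le C|y|^s$. Divide each plateau into $m$ congruent cubes of side $\rho\asymp\tau^{1/s}$, which form one group of cells. Then (a) and (b) hold with $h=\rho^d$. In the first case $m\le C\tau^{-d/s}$. In the second, the maximality of $J$ gives
$$m\le C(\tau2^{Js})^{-d/s}\le CA_{J+1},$$
and $J=O(\log n)$. So in both cases $\log(2m)\le C\ell$ for large $n$, while
$$M^2/(nh)\ge cM^{2+d/s}/n\ge cB^{2+d/s}\ell .$$
These constants do not depend on $B$, and we fix $B$ so that the last condition in (\ref{cond}) holds. The other two hold for large $n$, because $nh\asymp M^2/\ell$.

Let the $g_Q$ be rescaled copies of one $C^\infty$ function with compact support in the open unit cube, chosen so that (c) holds. If $f_\theta\in\cc$, then $\|f_\theta-F\|_p\le C_2\tau$, and the derivatives of order $r$ of $f_\theta-F$ have $L_p$-norm at most $C\tau\rho^{-r}$. Hence
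$$\|\Delta_y^r(f_\theta-F)\|_p\le C\tau\min(1,|y|/\rho)^r\le C|y|^s .$$
All our densities are bounded by $2$ and supported in $[-1,2]^d$, so their $r$-th differences are supported in sets of bounded volume. It follows that $\|\Delta^r_yf_\theta\|_1+\|\Delta^r_yf_\theta\|_p\le C|y|^s$. Thus $\cc$ is contained in the class specified in Theorem \ref{th2} once $L$ is large. Since $\tau\asymp(n\ell)^{-s/(2s+d)}$, Lemma \ref{lemlow} completes the proof.\qed

\paragraph{Remark.} Lemma \ref{lemlow} also covers distributions $(p_1,\ldots,p_k)$ on $k$ points. Let $k$ be even; for odd $k$, leave one point unused. Identify a distribution with the function equal to $kp_i$ on $[(i-1)/k,i/k)$. Then $I_\phi=\sum_ik^{-1}\phi(kp_i)$, and $k^{-1}\phi(k\,\cdot)\in\Phi$. Take $k/2$ cells of length $h=2/k$, let $m=1$, and let $g_Q=\pm1$ on the two halves of $Q$. Choose levels $y_j$ with spacing $1/k$ and mean one, and $M=\lceil\sqrt{C_3nh}\,\rceil$. Then $\tau\asymp\sqrt{k/n}$, and (a)--(c) and (\ref{cond}) hold for large $n$ if $2\le k\le cn^{1/3}$. In this range every estimator $(\hat p_i)$ satisfies
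$$\sup_{\phi\in\Phi}\sup_{(p_i)}\E\Big|\sum_{i=1}^k\phi(\hat p_i)-\sum_{i=1}^k\phi(p_i)\Big|\ge c\sqrt{k/n}.$$
This is the lower bound for small $k$ in Theorem 1 of \cite{Han}, without Assumption 1 of that paper.

\section{Proof of Theorem 1.3}

\emph{In this section constants depend only on $d,r,\beta,L$.}\medskip

By (\ref{dual}), we have to cover the functions $m_f$ in $L_1(0,L)$. We may use arbitrary centers, since moving them into the class at most doubles the radius. For a set $A$ write $m_{g,A}(u)=\lambda\{t\in A:g(t)>u\}$.

\begin{lem}\label{lemmon}
For $\eta>0$ let $\mc_\eta$ be the class of nonincreasing functions $m$ on $(0,L]$ with $0\le m(u)\le\min(\eta/u,Lu^{-\beta})$. For every $\ep>0$ it can be covered by at most $\exp(C\sqrt\eta/\ep)$ balls of radius $\ep$ in $L_1(0,L)$.
\end{lem}
\begin{proof}
The monotone functions from an interval of length $a$ to $[0,b]$ have $L_1$-entropy at most $Cab/\ep$ \cite[Theorem 2.7.5]{VW}. On $(L2^{-i-1},L2^{-i}]$, $i\ge0$, we can take
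$ab\le\min(\eta,C2^{-i/2})\le C\sqrt\eta\,2^{-i/4}$.
Use the radius $c\ep2^{-i/8}$ on this interval, and sum over $i$.
\end{proof}

If $f\in\fc_0$ and $\int_Af\le\eta$, then $m_{f,A}\in\mc_\eta$ by Markov's inequality. The case $A=\R^d$ gives the first assertion of the theorem.

From now on $d\ge2$ and $f\in\fc_d$. Let $P_j=\Pi_{2^{-j}}f$, using the dyadic cubes, and let $\nabla P_j$ be the gradient taken inside each cube. Since $B^d_{1,\infty}\subset W^{1,1}$, the density $f$ has an integrable weak gradient. We claim that
\begin{equation}\label{grad}
\|f-P_j\|_1\le C2^{-jd},\qquad\|\nabla f-\nabla P_j\|_1\le C2^{-j(d-1)} .
\end{equation}
The first bound is (\ref{whit}). By equivalence of norms on polynomials, it gives $\|\nabla P_{j+1}-\nabla P_j\|_1\le C2^{-j(d-1)}$, so we need only check that $\nabla P_j\to\nabla f$ in $L_1$. Let $P'_j$ be affine on each cube of side $2^{-j}$, with the same mean and the same mean gradient there as $f$. Then $\nabla P'_j\to\nabla f$ in $L_1$, and $\|f-P'_j\|_1=o(2^{-j})$ by Poincar\'e's inequality. Hence $\|\nabla P_j-\nabla P'_j\|_1\le C2^j\|P_j-P'_j\|_1\to0$, which proves (\ref{grad}).

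The next lemma is the statement of Morse--Sard type announced in the introduction.

\begin{lem}\label{lemsard}
There is a constant $C_4\ge1$ with the following property. Let $0<\eta\le1/2$, and let $J\ge\eta^{-C_4}$ be an integer. Let $U$ be a union of at most $1/\eta$ dyadic unit cubes, and let $E\subset U$ be measurable with
$$\int_E|\nabla f|\le2^{-J(d-1)} .$$
Then there is a union $Y$ of at most $2^{Jd}/\eta$ closed intervals, of total length at most $\eta^2$, such that $\lambda\{t\in E:f(t)\notin Y\}\le3\eta$.
\end{lem}
\begin{proof}
Let $a\le J$ be a positive integer to be chosen below. Let $e_j$ be the function obtained by averaging $1_E$ over the dyadic cubes of side $2^{-j}$. The increments of this martingale are orthogonal, and $\lambda(E)\le1/\eta$. So there is a $j$ with $0\le j\le J-a$ and
$$\|e_{j+a}-e_j\|_2^2\le\frac{2a}{\eta J}.$$
Call a dyadic cube $R\subset U$ of side $2^{-j}$ \emph{good} if $e_{j+a}\ge\eta^2/2$ everywhere on $R$.

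The cubes on which $e_j<\eta^2$ contain a part of $E$ of volume at most $\eta$. Any other cube $R$ which is not good satisfies $\int_R|e_{j+a}-e_j|^2\ge\frac14\eta^42^{-ad}\lambda(R)$. The total volume of such cubes is therefore at most $\eta$, provided that
\begin{equation}\label{Jbig}
J\ge8a2^{ad}\eta^{-6}.
\end{equation}

Let $Q$ be a dyadic subcube of side $2^{-j-a}$ of a good cube, and let $P$ be a polynomial of degree at most $r$. By (\ref{remez}), $|P|\ge c\eta^{2r}\|P\|_Q$ outside a subset of $Q$ of volume $\eta^2\lambda(Q)/4$. Hence
$$\int_Q|P|\le C\eta^{-2r-2}\int_{Q\cap E}|P| .$$
Apply this to the partial derivatives of $P_{j+a}$, and sum over $Q$. With (\ref{grad}) we get
\begin{align*}
\sum_{R\text{ good}}\int_R|\nabla f|&\le C\eta^{-2r-2}\Big(\|\nabla f-\nabla P_{j+a}\|_1+\int_E|\nabla f|\Big)\\
&\le C\eta^{-2r-2}2^{-(j+a)(d-1)} .
\end{align*}
Let $f_R$ be the mean of $f$ over $R$. Poincar\'e's inequality and the assumption $d\ge2$ give
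$$\sum_{R\text{ good}}\int_R|f-f_R|\le C\eta^{-2r-2}2^{-a}2^{-jd}.$$

Let $Y$ be the union, over the good cubes, of the closed intervals of length $\eta^32^{-jd}$ centered at $f_R$. There are at most $2^{jd}/\eta$ of them. By Markov's inequality, the part of the good cubes on which $f\notin Y$ has volume at most $C'\eta^{-2r-5}2^{-a}$ for a constant $C'\ge1$. Take for $a$ the least integer with $2^a\ge C'\eta^{-2r-6}$. This volume is then at most $\eta$. Finally, (\ref{Jbig}), and with it $a\le J$, follows from $J\ge\eta^{-C_4}$ if $C_4$ is large.
\end{proof}

Let $J$ be a large integer and set
$$\rho=2^{-2J},\qquad\ep=\rho^d,\qquad\eta=J^{-1/C_4}.$$
We shall show that
\begin{equation}\label{goal}
H(C\ep,\fc_d)\le C\eta^{1/8}/\ep .
\end{equation}
By monotonicity in the radius, this implies (\ref{ent}) with $\gamma=1/(8C_4)$. We split $\R^d$ into a part of small mass, a regular part and a nearly critical part.

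Let $U$ be the union of the dyadic unit cubes on which $f$ has mass at least $\eta$, so that $\lambda(U)\le1/\eta$. Choose $j\ge0$ with $2^{jd}\asymp\eta^{-1/2}$. On a dyadic cube $Q\subset U^c$ of side $2^{-j}$, the best approximation satisfies $\int_Q|P_j|\le2\int_Qf\le2\eta$, and therefore $\|P_j\|_Q\le C\sqrt\eta$. Thus $f\le\min(f,C\sqrt\eta)+|f-P_j|$ on $U^c$. By $(D.ii)$ and (\ref{grad}),
\begin{equation}\label{tail}
\int_{U^c}f\le C\eta^{1/4}.
\end{equation}

Write $P=P_{2J}$, and put
$$E=\{t\in U:|\nabla P(t)|\le\eta^{-3}\rho^{d-1}\},\qquad G=U\setminus E .$$
Split $G$ into sets $G_1,\ldots,G_d$ according to the first index $i$ for which $|\partial_iP|>\eta^{-3}\rho^{d-1}$. Consider a segment which is parallel to the $i$-th axis and crosses one dyadic cube of side $\rho$. As $P$ is a polynomial of bounded degree there, the intersection of the segment with $G_i$ consists, up to finitely many points, of at most $C$ intervals on each of which $\partial_iP$ is monotone and of constant sign. The image under $P$ of length measure on such an interval has a density which is monotone on its support and bounded by $\eta^3\rho^{1-d}$. Its total variation on $\R$ is thus at most $2\eta^3\rho^{1-d}$.

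Integrate over the segments, and sum over $i$ and over the at most $1/(\eta\ep)$ cubes of side $\rho$ in $U$. We find that $m_{P,G}$ is absolutely continuous and that
\begin{equation}\label{tv}
\text{the total variation of }m_{P,G}'\text{ is at most }C\eta^2/\ep .
\end{equation}
Also $\|m_{f,G}-m_{P,G}\|_1\le\|f-P\|_1\le C\ep$.

On the nearly critical part, (\ref{grad}) gives
$$\int_E|\nabla f|\le(C+\eta^{-4})\rho^{d-1}\le2^{-J(d-1)}$$
for large $J$. Let $Y$ be the set from Lemma \ref{lemsard}, and put $E'=\{t\in E:f(t)\in Y\}$ and $A=U^c\cup(E\setminus E')$. By (\ref{tail}) and $(D.i)$ we have $\int_Af\le C\eta^{1/4}$. Hence $m_f$ is within distance $C\ep$ of
\begin{equation}\label{split}
m_{f,A}+\bar m,\qquad\text{where } m_{f,A}\in\mc_{C\eta^{1/4}}\text{ and }\bar m=m_{P,G}+m_{f,E'} .
\end{equation}
The function $\bar m$ is nonincreasing with values in $[0,1/\eta]$. We approximate it by a polygon with few knots.

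Cover $[0,L]$ by consecutive closed mesh intervals of length $\eta\ep$. Since $2^{Jd}=\ep^{-1/2}$, the number of them which meet $Y$ is at most $\eta/\ep+2\ep^{-1/2}/\eta\le2\eta/\ep$. As knots take their endpoints, every $\lceil\eta^{-2}\rceil$-th mesh point, and the first and last mesh points. There are at most $N=\lceil C\eta/\ep\rceil$ knots, and neighboring knots are at most $2\ep/\eta$ apart.

Interpolate linearly at the knots. By (\ref{tv}), the $L_1$-error for $m_{P,G}$ is at most $(2\ep/\eta)^2C\eta^2/\ep\le C\ep$. The function $m_{f,E'}$ is constant between neighboring knots, except on the mesh intervals which meet $Y$. As it is monotone, its error is at most $\eta\ep\,\lambda(E')\le\ep$. Rounding the values at the knots down to multiples of $\ep$ adds an error of at most $L\ep$.

We have thus approximated $\bar m$ within $C\ep$ by a polygon which is determined by at most $N$ out of $C/(\eta\ep)$ mesh points and by a nonincreasing sequence of at most $N$ multiples of $\ep$ in $[0,1/\eta]$. Each of these two choices can be made in at most $(C\eta^{-2})^N$ ways. So the logarithm of the number of possible polygons is at most $C\eta\log(1/\eta)/\ep$. By Lemma \ref{lemmon}, the first term in (\ref{split}) contributes entropy at most $C\eta^{1/8}/\ep$. This proves (\ref{goal}), and hence Theorem \ref{th3}.\qed

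\begin{thebibliography}{99}
\small
\bibitem{ADOS} J. Acharya, H. Das, A. Orlitsky and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. \emph{Proc. ICML}, 2017.
\bibitem{ABC} G. Alberti, S. Bianchini and G. Crippa. Structure of level sets and Sard-type properties of Lipschitz maps. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 12, 2013.
\bibitem{AF} D. Anevski and A.-L. Foug\`eres. Limit properties of the monotone rearrangement for density and regression function estimation. \emph{Bernoulli} 25, 2019.
\bibitem{Bates} S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proc. Amer. Math. Soc.} 117, 1993.
\bibitem{BR} P. J. Bickel and Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 2003.
\bibitem{BKK} J. Bourgain, M. V. Korobkov and J. Kristensen. On the Morse--Sard property and level sets of $W^{n,1}$ Sobolev functions on $\R^n$. \emph{J. Reine Angew. Math.} 700, 2015.
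\bibitem{Bru} Yu. A. Brudnyi. A multidimensional analog of a theorem of Whitney. \emph{Math. USSR Sb.} 11, 1970.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{BMT} C. Butucea, M. Mougeot and K. Tribouley. Functional approach for excess mass estimation in the density model. \emph{Electron. J. Stat.} 1, 2007.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{DKV} H. Dette, M. Kroll and S. Volgushev. Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811, 2026.
\bibitem{DS} R. A. DeVore and R. C. Sharpley. Besov spaces on domains in $\R^d$. \emph{Trans. Amer. Math. Soc.} 335, 1993.
\bibitem{DE} J. Dony and U. Einmahl. Weighted uniform consistency of kernel density estimators with general bandwidth sequences. \emph{Electron. J. Probab.} 11, 2006.
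\bibitem{EM} U. Einmahl and D. M. Mason. Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} 33, 2005.
\bibitem{GKZ} E. Gin\'e, V. Koltchinskii and J. Zinn. Weighted uniform consistency of kernel density estimators. \emph{Ann. Probab.} 32, 2004.
\bibitem{Han} Y. Han. On the high accuracy limitation of adaptive property estimation. \emph{Proc. AISTATS}, 2021. arXiv:2008.11964.
\bibitem{HJM} Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177, 2020.
\bibitem{HJW} Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{Proc. COLT}, 2018. arXiv:1802.08405.
\bibitem{HJWW} Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48, 2020.
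\bibitem{HS} Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. \emph{Proc. SODA}, 2021.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.
\bibitem{Lep} O. V. Lepski. Asymptotically minimax adaptive estimation I: upper bounds. Optimally adaptive estimates. \emph{Theory Probab. Appl.} 36, 1991.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. \emph{J. ACM} 64, 2017.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
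\bibitem{Yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\bibitem{Yom} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}

\end{document}
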